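# MULTILEVEL UZAWA ALGORITHMS ON ARBITRARY NESTED SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilevel Uzawa algorithm for a symmetric saddle point problem performs its $k$th elliptic solve on the $k$th space of a nested sequence. It is known to converge without the LBB condition if each space passes an accuracy test. We ask what the spaces must satisfy when nothing is tested. We assume exact Galerkin solves and a fixed relaxation parameter $\alpha$ in the classical range. Let $d_k$ be the distance from the exact velocity to the $k$th space in the augmented Lagrangian norm with parameter $\alpha k$. For a homogeneous constraint, the velocities converge in the mean if and only if $d_k\to0$. If the union of the spaces is dense and $d_k=o(k^{-1/2})$, then velocities and pressures converge, and $o$ cannot be replaced by $O$. If the pressure update is projected onto nested spaces and both unions are dense, convergence for all data is equivalent to a delayed inf-sup condition. For the incompressible Stokes system with an $L^2$ force and nonzero velocity, and linear elements on the standard uniform meshes of a square, the algorithm converges if and only if $kh_k\to0$, where $h_k$ is the mesh size at step $k$.

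**Key words.** Uzawa algorithms, multilevel methods, inf-sup condition, augmented Lagrangian, locking, Stokes problem

**AMS subject classifications.** 65N12, 65N22, 65N30, 65N55

## 1. Introduction

In this paper, we study which sequences of spaces make the multilevel Uzawa algorithm convergent. This algorithm of Bacuta [6, Algorithm 6.3] is the Uzawa method [2] with the $k$th elliptic problem solved on a subspace $V_k$, where $V_1\subset V_2\subset\cdots$. No discrete LBB condition is assumed in [6]. In exchange, each $V_k$ must reduce the error in the current elliptic problem by a small fixed factor, and this has to be checked a posteriori. The admissible factor was raised to any number below $1/3$ in [7]; see also [9]. The adaptive Uzawa methods of [10, 12, 13] likewise enforce tolerances by inner loops, while the cascadic methods of [8, 11] assume stable pairs.

All of these are sufficient conditions. They leave a question that we have not found addressed: *if the spaces are prescribed and nothing is tested, what takes the place of the LBB condition?* Some condition is needed, since an iteration that stays too long on an unstable space approaches a locked solution.

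We use the framework of [6]. Let $V$ and $P$ be real Hilbert spaces with inner products $a(\cdot,\cdot)$ and $(\cdot,\cdot)$ and norms $|\cdot|$ and $\|\cdot\|$. Let $B:V\to P$ be bounded and onto, with norm $M$, and put $b(v,q)=(Bv,q)$. Surjectivity of $B$ is the continuous inf-sup condition. For $f\in V^*$ and $g\in P$, there is a unique $(u,p)\in V\times P$ such that

$$
a(u,v)+b(v,p)=\langle f,v\rangle\quad\text{for all }v\in V,\qquad Bu=g. \tag{1.1}
$$

We call $u$ the velocity and $p$ the pressure. Throughout, the $V_k$ are nested closed subspaces of $V$, and the relaxation parameter satisfies $0<\alpha<2/M^2$.

The augmented Lagrangian method [15] replaces $a$ by $a_\rho(v,w)=a(v,w)+\rho(Bv,Bw)$, with norm $|v|_\rho=a_\rho(v,v)^{1/2}$. In [6], that method and the multilevel algorithm are treated separately. We show that the multilevel algorithm, which contains no augmentation, is governed at step $k$ by $a_\rho$ with $\rho=\alpha k$. Define

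$$
d_k:=\min_{v\in V_k}|u-v|_{\alpha k}=\min_{v\in V_k}\big(|u-v|^2+\alpha k\|Bv-g\|^2\big)^{1/2}. \tag{1.2}
$$

Our answer has three parts.

1. For $g=0$, the velocities converge in the mean if and only if $d_k\to0$.
2. If $\bigcup V_k$ is dense and $d_k=o(k^{-1/2})$, then the iterates converge. In particular, $\operatorname{dist}(u,V_k)=o(1/k)$ is enough. No approximation rate is assumed for $p$ or for the intermediate elliptic solutions.
3. Suppose the pressure update is projected onto nested spaces $P_k$, and both unions are dense. Then convergence for all $(f,g)$ holds if and only if, for some fixed $N$, the pairs $(V_{k+N},P_k)$ are uniformly inf-sup stable.

Two known results are close to the second part. The usual hypothesis for inexact iterations is summability of the errors, as in Rockafellar [19]. Its analogue here is $\sum_k\operatorname{dist}(u,V_k)<\infty$, which is strictly stronger than $o(1/k)$ because the distances decrease. Also, for $\alpha M^2\le1$, the initial error is propagated by a product of decreasing positive contractions. The strong convergence of such products is Paszkiewicz's conjecture, proved by Ando, Miyamoto, and Ozawa [1]. That theorem concerns the homogeneous iteration, and we need in addition a quantitative bound for errors committed at every step. The idea that the iteration count acts as a penalty parameter is familiar from the Landweber method [14].

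Section 2 states the algorithm and proves the main estimate for its error propagation. Sections 3, 4, and 5 contain the three results above. In section 6, we apply them to the Stokes system and obtain exact thresholds for the speed of refinement.

## 2. The multilevel Uzawa algorithm

ALGORITHM 2.1 (multilevel exact Uzawa [6]). *Choose $p_0\in P$. For $k=1,2,\dots$, compute $u_k\in V_k$ and $p_k\in P$ from*

$$
a(u_k,v)=\langle f,v\rangle-b(v,p_{k-1})\quad\text{for all }v\in V_k,\qquad p_k=p_{k-1}+\alpha(Bu_k-g).
$$

Consecutive spaces may coincide, so any number of steps can be spent on one level.

Replacing $B,g,p,p_k$ by $\sqrt\alpha B,\ \sqrt\alpha g,\ p/\sqrt\alpha,\ p_k/\sqrt\alpha$ turns $\alpha$ into $1$ and leaves $u_k$ and $d_k$ unchanged. **In this section, and in the proofs of sections 3–5, we therefore take $\alpha=1$.** Then $\kappa:=2-M^2>0$.

Let $R:P\to V$ be the adjoint of $B$, so that $a(Rq,v)=(q,Bv)$. Let $\Pi_k$ be the $a$-orthogonal projection onto $V_k$, and set

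$$
S_k=B\Pi_kR,\qquad T_k=I-S_k,\qquad \Phi(k,j)=T_kT_{k-1}\cdots T_{j+1},\qquad \Phi(k,k)=I.
$$

The operators $T_k$ are symmetric, but in general they do not commute. We write $e_k=p-p_k$.

LEMMA 2.2. *The sequence $d_k/\sqrt k$ is nonincreasing, and*

$$
u_k=\Pi_k(u+Re_{k-1}),\qquad e_k=T_ke_{k-1}+B(u-\Pi_ku), \tag{2.1}
$$

$$
\|T_kq\|^2\le\|q\|^2-\kappa|\Pi_kRq|^2,\qquad q\in P. \tag{2.2}
$$

*Proof.* The number $d_k^2/k$ is the minimum of $|u-v|^2/k+\|Bv-g\|^2$ over $V_k$. This function decreases with $k$, and the spaces increase. By (1.1), $a(u_k-u,v)=(e_{k-1},Bv)$ for $v\in V_k$. Together with $e_k=e_{k-1}-B(u_k-u)$, this gives (2.1). Finally,

$$
\|T_kq\|^2=\|q\|^2-2|\Pi_kRq|^2+\|B\Pi_kRq\|^2,
$$

which gives (2.2). ∎

The next lemma explains the appearance of the augmented norm. Its proof reads the iteration backward in time, where nestedness yields a monotone quantity. The telescoping identity in it is standard for subspace correction methods [21].

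LEMMA 2.3. *Fix $k\ge1$ and $y\in P$. Let $y_j=\Phi(k,j)^*y$ for $0\le j\le k$, and $z_j=\Pi_jRy_j$ for $1\le j\le k$. Then, for $1\le n\le k$,*

$$
\kappa\sum_{j=1}^k|z_j|^2\le\|y\|^2,\qquad \kappa(k-n+1)|z_n|^2\le\|y\|^2-\|y_{n-1}\|^2. \tag{2.3}
$$

*Moreover, with $c_\kappa=\sqrt{1+\kappa}/\kappa$, for $0\le j<n\le k$ and $v\in V_n$,*

$$
|(Bv,y_j)|\le c_\kappa\,|v|_{n-j}\left(\frac{\|y\|^2-\|y_j\|^2}{k-n+1}\right)^{1/2}. \tag{2.4}
$$

*Proof.* We have $y_{j-1}=T_jy_j=y_j-Bz_j$. By (2.2),

$$
\kappa\sum_{j=n}^k|z_j|^2\le\|y\|^2-\|y_{n-1}\|^2 .
$$

Since $\Pi_{j-1}\Pi_j=\Pi_{j-1}$, we also have $z_{j-1}=\Pi_{j-1}(I-RB)z_j$. The operator $RB$ is symmetric with spectrum in $[0,2)$, so $|z_{j-1}|\le|z_j|$. These two facts prove (2.3).

Next, $y_j=\Phi(n,j)^*y_n$ and

$$
I-\Phi(n,j)^*=\sum_{i=j+1}^n\Phi(i-1,j)^*S_i.
$$

Hence, for $x\in P$,

$$
(x,y_n-y_j)=\sum_{i=j+1}^n a\big(\Pi_iR\,\Phi(i-1,j)x,\ \Pi_iRy_n\big).
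$$

By nestedness, $|\Pi_iRy_n|\le|z_n|$ for $i\le n$. By (2.2), $\kappa\sum_i|\Pi_iR\,\Phi(i-1,j)x|^2\le\|x\|^2$. The Cauchy–Schwarz inequality gives

$$
\|y_n-y_j\|\le\big((n-j)/\kappa\big)^{1/2}|z_n|.
$$

For $v\in V_n$, we have $(Bv,y_n)=a(v,z_n)$. Thus

$$
|(Bv,y_j)|\le\Big(|v|+\big((n-j)/\kappa\big)^{1/2}\|Bv\|\Big)|z_n|\le(1+1/\kappa)^{1/2}\,|v|_{n-j}\,|z_n|.
$$

Now (2.4) follows from (2.3) and $\|y_j\|\le\|y_{n-1}\|$. ∎

## 3. Convergence of the velocity in the mean

We say that the velocities *converge in the mean* if $k^{-1}\sum_{j=1}^k|u-u_j|^2\to0$. Let

$$
\bar u_k=\frac1k\sum_{j=1}^ku_j,\qquad E_k=\Big(\frac1k\sum_{j=1}^k|u-u_j|^2\Big)^{1/2}+\frac1{\sqrt{\alpha k}}\max_{0\le j\le k}\|p-p_j\|.
$$

The following two-sided estimate plays the role of Céa's lemma.

THEOREM 3.1. *There is a constant $C$, depending only on $\alpha$ and $M$, such that Algorithm 2.1 satisfies*

$$
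\frac12\,d_k\le E_k\le\frac C{\sqrt k}\Big(\|p-p_0\|+\sum_{j=1}^k\frac{d_j}{\sqrt j}\Big). \tag{3.1}
$$

*Consequently, $E_k\to0$ if and only if $d_k\to0$. For $0<s<1/2$, $E_k=O(k^{-s})$ if and only if $d_k=O(k^{-s})$.*

*Proof.* We have $\bar u_k\in V_k$ and $k(B\bar u_k-g)=e_0-e_k$. Hence $d_k\le|u-\bar u_k|_k\le2E_k$.

For the upper bound, we modify the classical energy argument [15]. Let $x_j=u_j-u$. Take any $v\in V_j$ and put $w=v-u$. Testing the first equation of the algorithm with $u_j-v=x_j-w$ gives

$$
|x_j|^2-a(x_j,w)=(e_{j-1},Bx_j)-(e_{j-1},Bw).
$$

Since $e_j=e_{j-1}-Bx_j$, we obtain

$$
\|e_j\|^2+\kappa|x_j|^2\le\|e_{j-1}\|^2+2a(x_j,w)-2(e_{j-1},Bw). \tag{3.2}
$$

Let $\delta_j=d_j/\sqrt j$, and choose $v$ to be the minimizer defining $d_j$. Then $|w|\le d_j$ and $\|Bw\|\le\delta_j$, so

$$
\|e_j\|^2+\frac\kappa2|x_j|^2\le\|e_{j-1}\|^2+\frac2\kappa d_j^2+2\delta_j\|e_{j-1}\|.
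$$

Put $\Delta=\sum_{j\le k}\delta_j$. Since $\delta_j$ is nonincreasing, $j\delta_j\le\Delta$ for $j\le k$, and therefore $\sum_{j\le k}d_j^2\le\Delta^2$. Let

$$
Z^2=\max_{0\le n\le k}\Big(\|e_n\|^2+\frac\kappa2\sum_{j\le n}|x_j|^2\Big).
$$

Summation gives $Z^2\le\|e_0\|^2+(2/\kappa)\Delta^2+2Z\Delta$. Thus $Z\le\|e_0\|+(2+\sqrt{2/\kappa})\Delta$, which proves (3.1). The last two statements follow at once. ∎

For a homogeneous constraint, the pressure can be left out of the criterion.

THEOREM 3.2. *Let $g=0$. The following statements are equivalent.*

(i) *$d_k\to0$.*

(ii) *The velocities converge in the mean.*

(iii) *$\bar u_k\to u$ weakly in $V$.*

(iv) *The penalty approximations $w_k\in V_k$, defined by $a_{\alpha k}(w_k,v)=\langle f,v\rangle$ for all $v\in V_k$, converge to $u$ in $V$.*

*If (i) holds for every $u$ in a dense subset of $\ker B$, then (i)–(iv) hold for every $f\in V^*$.*

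*Proof.* Theorem 3.1 shows that (i) implies (ii), and clearly (ii) implies (iii). Assume (iii). Take $v=0$ in (3.2), so that $w=-u$ and $Bw=0$. Summing over $j$ gives

$$
\|e_k\|^2+\kappa\sum_{j=1}^k|x_j|^2\le\|e_0\|^2-2k\,a(\bar u_k-u,u)=o(k).
$$

Hence $E_k\to0$, and (i) follows from (3.1).

Let $v_k$ be the minimizer in (1.2). Then $a_k(w_k-v_k,v)=b(v,p)$ for $v\in V_k$, so $|w_k-v_k|_k\le\|p\|/\sqrt k$. Thus (i) implies (iv). Conversely, if $w_k\to u$, then

$$
|w_k|^2+k\|Bw_k\|^2=\langle f,w_k\rangle\to\langle f,u\rangle=|u|^2.
$$

It follows that $k\|Bw_k\|^2\to0$, which gives (i).

Finally, as a function of $u\in\ker B$, $d_k$ is a seminorm bounded by $|u|$. The set on which $d_k\to0$ is therefore closed. ∎

## 4. Convergence of the iterates

If $d_k$ is of order $k^{-1/2}$, then (3.1) only shows that the pressure error is $O(\log k)$. Lemma 2.3 allows us to remove the logarithm and to obtain convergence.

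THEOREM 4.1. *Let $\Phi(k,0)=(I-\alpha B\Pi_kR)\cdots(I-\alpha B\Pi_1R)$. There is a constant $C$, depending only on $\alpha$ and $M$, such that Algorithm 2.1 satisfies*

$$
\|p-p_k\|\le\|\Phi(k,0)(p-p_0)\|+\frac C{\sqrt k}\sum_{j=1}^kd_j. \tag{4.1}
$$

*If $\bigcup V_k$ is dense in $V$, then the first term on the right tends to zero. If in addition $d_k=o(k^{-1/2})$, in particular if $\operatorname{dist}(u,V_k)=o(1/k)$, then $(u_k,p_k)\to(u,p)$ for every $p_0$.*

*Proof.* Let $\|y\|=1$, and let $y_j,z_j$ be as in Lemma 2.3. By (2.1),

$$
\big(e_k-\Phi(k,0)e_0,\,y\big)=\sum_{j=1}^k\big(B(u-\Pi_ju),\,y_j\big). \tag{4.2}
$$

For $k=1$, this is at most $Md_1$. For $k\ge2$, choose the integer $L\ge0$ with $k/4<2^L\le k/2$. For $0\le\mu\le L$, let $D_\mu=d_{2^\mu}$, and let $v^\mu\in V_{2^\mu}$ be the corresponding minimizer in (1.2). Put $\mu(j)=\min\{\lfloor\log_2j\rfloor,L\}$. Then $v^{\mu(j)}\in V_j$ and

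$$
u-\Pi_ju=(u-v^L)+\sum_{\mu=\mu(j)+1}^L(v^\mu-v^{\mu-1})+\Pi_j(v^{\mu(j)}-u).
$$

We estimate the contributions of these three terms to (4.2).

For the first, $\|B(u-v^L)\|\le2^{-L/2}D_L\le2D_L/\sqrt k$ and $\|y_j\|\le1$. Its contribution is at most $8\cdot2^LD_L/\sqrt k$.

For the second, fix $1\le\mu\le L$ and put $n=2^\mu\le k/2$. The difference $v^\mu-v^{\mu-1}$ occurs exactly for $j<n$. It belongs to $V_n$, and $|v^\mu-v^{\mu-1}|_n\le D_\mu+\sqrt2D_{\mu-1}$. By (2.4), its contribution is at most

$$
2^\mu c_\kappa\,(D_\mu+\sqrt2D_{\mu-1})\sqrt{2/k}.
$$

The third term belongs to $V_j$ and has norm at most $D_{\mu(j)}$. It therefore contributes at most $\sum_jD_{\mu(j)}|z_j|$. For $j<2^L$, the second inequality in (2.3) gives $|z_j|\le(2/(\kappa k))^{1/2}$. The first inequality in (2.3) gives $\sum_{j\ge2^L}|z_j|\le(k/\kappa)^{1/2}$. Hence

$$
\sum_{j=1}^kD_{\mu(j)}|z_j|\le\Big(\frac2{\kappa k}\Big)^{1/2}\sum_{\mu<L}2^\mu D_\mu+\frac{4\cdot2^LD_L}{\sqrt{\kappa k}}.
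$$

Altogether, (4.2) is at most $Ck^{-1/2}\sum_{\mu=0}^L2^\mu D_\mu$. By Lemma 2.2, $D_\mu\le\sqrt2\,d_j$ for $2^{\mu-1}<j\le2^\mu$. Thus $\sum_\mu2^\mu D_\mu\le2\sqrt2\sum_{j\le k}d_j$. Taking the supremum over $y$ proves (4.1).

For $v\in V_n$ and $k\ge n$, (2.4) gives

$$
\|\Phi(k,0)Bv\|\le c_\kappa|v|_n\,(k-n+1)^{-1/2},
$$

which tends to zero as $k\to\infty$. If $\bigcup V_n$ is dense, then the vectors $Bv$ are dense in $P$. Since $\|\Phi(k,0)\|\le1$, it follows that $\Phi(k,0)\to0$ strongly.

If also $d_k=o(k^{-1/2})$, then (4.1) gives $e_k\to0$, and (2.1) gives $|u-u_k|\le d_k+M\|e_{k-1}\|\to0$. Finally, $d_k\le(1+kM^2)^{1/2}\operatorname{dist}(u,V_k)$. ∎

The hypothesis on $d_k$ says that there are $v_k\in V_k$ with

$$
|u-v_k|=o(k^{-1/2}),\qquad\|Bv_k-g\|=o(1/k).
$$

The second requirement is necessary on every sequence of spaces, and the first cannot be weakened to $O(k^{-1/2})$.

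PROPOSITION 4.2. (i) *If $(u_k,p_k)\to(u,p)$, then there are $v_k\in V_k$ with $v_k\to u$ and $\|Bv_k-g\|=o(1/k)$.*

(ii) *There is a problem with $g=0$, and a sequence of nested finite-dimensional spaces with dense union, such that $\operatorname{dist}(u,V_k\cap\ker B)\le2/\sqrt k$ and $p_k\not\to p$.*

*Proof.* For (i), let $n=\lfloor k/2\rfloor$, and let $v_k$ be the average of $u_{n+1},\dots,u_k$. Then $v_k\to u$ and $(k-n)(Bv_k-g)=p_k-p_n\to0$.

For (ii), let $V=\ell^2(\mathbb R^2)$, $P=\ell^2$, and $B(s_i,t_i)_{i\ge1}=(t_i)_{i\ge1}$, with $\alpha=1$. Define $V_k$ block by block. Its $i$th block is

- $\{0\}$ for $k\le2^i$;
- the span of $(1,2^{-i/2})$ for $2^i<k\le2^{i+1}$;
- $\mathbb R^2$ for $k>2^{i+1}$.

Take $u=(2^{-i/2},0)_{i\ge1}$, $f=a(u,\cdot)$, and $p=p_0=0$. Discarding the blocks of $u$ with $2^{i+1}\ge k$ gives the stated distance.

The $i$th component $\pi$ of the pressure is zero until step $2^i$. During the next $2^i$ steps, it is updated by $\pi\mapsto(1-\sigma)\pi+\sigma$, where $\sigma=1/(1+2^i)$. At step $2^{i+1}$, it equals $1-(1+2^{-i})^{-2^i}\ge1/2$. Thus $p_k\not\to0$. ∎

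*Remark* 4.3. For fixed $\rho>0$, the augmented Lagrangian Uzawa method is the Uzawa method for the inner product $a_\rho$. This changes $d_k$ only by a bounded factor. The convergence criteria of sections 3 and 4 therefore also hold for its multilevel version, with $\alpha<2(\rho+M^{-2})$ by [6, Theorem 3.2].

## 5. Convergence for all data. The delayed inf-sup condition

If $P$ is infinite-dimensional and the $V_k$ are finite-dimensional, then Algorithm 2.1 cannot converge for all $g$. Indeed, Proposition 4.2(i) would give $k\operatorname{dist}(g,BV_k)\to0$ for every $g$, contrary to the uniform boundedness principle. We therefore project the update, as is done for a single pair in [6, section 7]. Let $P_1\subset P_2\subset\cdots$ be closed subspaces of $P$, with orthogonal projections $Q_k$.

ALGORITHM 5.1 (projected multilevel Uzawa). *Choose $p_0\in P_1$. For $k=1,2,\dots$, compute $u_k$ as in Algorithm 2.1, and set*

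$$
p_k=p_{k-1}+\alpha Q_k(Bu_k-g).
$$

If $g=0$ and $BV_k\subset P_k$, the two algorithms coincide.

THEOREM 5.2. *Assume that $\bigcup V_k$ is dense in $V$ and $\bigcup P_k$ is dense in $P$. For Algorithm 5.1, the following statements are equivalent.*

(i) *There are an integer $N\ge1$ and $\beta>0$ such that*

$$
\sup_{v\in V_{k+N}}\frac{b(v,q)}{|v|}\ge\beta\|q\|\qquad\text{for all }q\in P_k,\ k\ge1. \tag{5.1}
$$

(ii) *There are $C>0$ and $\theta\in(0,1)$ such that, for all $f,g,p_0$, and $k$,*

$$
|u-u_k|+\|p-p_k\|\le C\theta^k\|p-p_0\|+C\sum_{j=1}^k\theta^{k-j}\big(\operatorname{dist}(u,V_j)+\operatorname{dist}(p,P_j)\big).
$$

(iii) *$(u_k,p_k)\to(u,p)$ for all $f,g$, and $p_0$.*

(iv) *For $f=0$, $p_0=0$, and every $g$, the sequence $p_k$ is bounded.*

*Proof.* Assume (i). Let $q_j\in P_j$. For $i>j$, put $q_i=Q_iT_iq_{i-1}$ and $\zeta_i=|\Pi_iRq_{i-1}|$. Then

$$
\|q_i\|^2\le\|q_{i-1}\|^2-\kappa\zeta_i^2,\qquad\|q_i-q_{i-1}\|\le M\zeta_i.
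$$

By (5.1) and $M^2<2$,

$$
\beta\|q_j\|\le|\Pi_{j+N}Rq_j|\le\zeta_{j+N}+M\|q_{j+N-1}-q_j\|\le2\sqrt N\Big(\sum_{i=j+1}^{j+N}\zeta_i^2\Big)^{1/2}.
$$

Hence $\|q_{j+N}\|^2\le\big(1-\kappa\beta^2/(4N)\big)\|q_j\|^2$. It follows that

$$
\|Q_kT_k\cdots Q_{j+1}T_{j+1}q\|\le C\theta^{k-j}\|q\|,\qquad q\in P_j, \tag{5.2}
$$

with $\theta=(1-\kappa\beta^2/(4N))^{1/(2N)}$.

Let $\varepsilon_k=Q_ke_k=Q_kp-p_k$. As in (2.1), $\varepsilon_k=Q_kT_ke_{k-1}+Q_kB(u-\Pi_ku)$. Thus $\|\varepsilon_1\|\le\|e_0\|+M\operatorname{dist}(u,V_1)$, and for $k\ge2$,

$$
\varepsilon_k=Q_kT_k\varepsilon_{k-1}+\eta_k,\qquad\eta_k\in P_k,\qquad\|\eta_k\|\le\operatorname{dist}(p,P_{k-1})+M\operatorname{dist}(u,V_k).
$$

We obtain (ii) by combining (5.2) with

$$
\|e_k\|\le\|\varepsilon_k\|+\operatorname{dist}(p,P_k),\qquad|u-u_k|\le\operatorname{dist}(u,V_k)+M\|e_{k-1}\|.
$$

By density, (ii) implies (iii), and (iii) implies (iv).

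Assume (iv). By the uniform boundedness principle, there is $K>0$ with $\|p_k\|\le K\|g\|$ for all $k$ and $g$. Take $g=q$, where $q\in P_j$ and $\|q\|=1$. Then $u_i=-\Pi_iRp_{i-1}$ satisfies $|u_i|\le MK$. Fix an integer $N\ge4K$, and let $v\in V_{j+N}$ be the average of $u_{j+1},\dots,u_{j+N}$. Since $Q_iq=q$ for $i\ge j$,

$$
N\big(b(v,q)-1\big)=(p_{j+N}-p_j,q)\ge-2K.
$$

So $b(v,q)\ge1/2$ and $|v|\le MK$. This proves (5.1) with $\beta=1/(2MK)$. ∎

When $BV_k\subset P_k$, we can also determine the size of the stability constant. Let $K$ now denote the supremum over $k$ of the norms of the maps $g\mapsto p_k$, for $f=0$ and $p_0=0$. Let $\tau$ be the least integer $N\ge1$ such that

$$
\min_{v\in V_{k+N}}\Big(\|Bv-q\|^2+\frac{|v|^2}{\alpha N}\Big)\le\frac12\|q\|^2\qquad\text{for all }q\in P_k,\ k\ge1. \tag{5.3}
$$

Put $\tau=\infty$ if there is no such $N$. With $\rho=\alpha N$, the minimum equals $\|q\|^2-\rho\sup_v b(v,q)^2/|v|_\rho^2$. Thus (5.3) is a delayed inf-sup condition for the augmented form $a_\rho$.

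THEOREM 5.3. *Assume that $BV_k\subset P_k$ for all $k$ and that $P_1\ne\{0\}$. Then*

$$
c\,\alpha\tau\le K\le C\,\alpha\tau,
$$

*where $c,C>0$ depend only on $\alpha M^2$.*

*Proof.* The rescaling of section 2 leaves $\tau$ unchanged and divides $K$ by $\alpha$, so we may take $\alpha=1$. The operator $T_i$ maps $P_i$ into itself, and $p_k=-\sum_{j=1}^k\Phi(k,j)Q_jg$.

Suppose that $N=\tau$ is finite. Let $x\in P_j$ be a unit vector, and put

$$
k=j+2N,\qquad y=\Phi(k,j)x,\qquad\omega=1-\|y\|^2.
$$

In the notation of Lemma 2.3, $y_j=\Phi(k,j)^*\Phi(k,j)x$. Since $0\le\Phi(k,j)^*\Phi(k,j)\le I$, we have $\|x-y_j\|^2\le(x-y_j,x)=\omega$. Also, $\|y_j\|\ge(y_j,x)=1-\omega$, so $\|y\|^2-\|y_j\|^2\le\omega$.

Let $v\in V_{j+N}$ be the minimizer in (5.3) for $q=x$. Then $(Bv,x)\ge1/4$, $\|Bv\|\le2$, and $|v|_N^2\le5N$. By (2.4) with $n=j+N$,

$$
\tfrac14\le(Bv,x-y_j)+(Bv,y_j)\le(2+3c_\kappa)\sqrt\omega.
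$$

Thus every $2N$ steps reduce the norm on $P_j$ by a factor that is less than one and depends only on $\kappa$. Summing a geometric series gives $K\le CN$.

Conversely, suppose that $K$ is finite. Since $p_1=-Q_1g$, we have $K\ge1$. Take $g=q\in P_j$ with $\|q\|=1$. For $i>j$, we have $p_i=p_{i-1}+Bu_i-q$ and $(p_{i-1},Bu_i)=-|u_i|^2$. Therefore

$$
\|p_i\|^2\le\|p_{i-1}\|^2-\kappa|u_i|^2+2M|u_i|+2K+1\le\|p_{i-1}\|^2-\frac\kappa2|u_i|^2+\Big(3+\frac4\kappa\Big)K.
$$

The average $v\in V_{j+N}$ of $u_{j+1},\dots,u_{j+N}$ then satisfies

$$
|v|^2\le\frac2\kappa\Big(\frac{K^2}N+\Big(3+\frac4\kappa\Big)K\Big),\qquad\|Bv-q\|\le\frac{2K}N.
$$

Hence (5.3) holds as soon as $N/K$ exceeds a constant depending only on $\kappa$. ∎

For a constant sequence of pairs with inf-sup constant $m_h>0$, one has $\tau=\lceil1/(\alpha m_h^2)\rceil$. Theorem 5.3 then reduces to the familiar stability constant of order $m_h^{-2}$.

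## 6. Applications to the Stokes system

Let $\Omega$ be a bounded Lipschitz polygon or polyhedron. Let $V$ be the space of vector fields with components in $H_0^1(\Omega)$, and let

$$
P=L_0^2(\Omega),\qquad a(u,v)=(\nabla u,\nabla v),\qquad Bv=\operatorname{div}v.
$$

Then $B$ is onto and $M=1$, so we take $0<\alpha<2$. Below, $V_k$ consists of the continuous piecewise polynomial fields in $V$ on nested, uniformly shape-regular simplicial meshes. We denote by $h_k$ the largest element diameter at step $k$.

COROLLARY 6.1. *Consider Algorithm 2.1 with $g=0$.*

(i) *If the degree is $r\ge1$ and $kh_k^{2r}\to0$, then the velocities converge in the mean for every $f\in V^*$.*

(ii) *If the degree is $r\ge1$, $u\in H^{1+s}(\Omega)$ with $0<s\le r$, and $kh_k^s\to0$, then $(u_k,p_k)\to(u,p)$.*

(iii) *If $\Omega$ is a convex polygon, the mesh is fixed, and the degree at step $k$ is $k$, then $(u_k,p_k)\to(u,p)$ for every $f\in L^2(\Omega)^2$.*

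*Proof.* Smooth, compactly supported, divergence-free fields are dense in $\ker B$ [16]. For such fields, $d_k\le C\sqrt k\,h_k^r$, so (i) follows from Theorem 3.2. Part (ii) follows from Theorem 4.1 and the estimate $\operatorname{dist}(u,V_k)\le Ch_k^s\|u\|_{H^{1+s}}$ [20].

In (iii), $u\in H^2$ by [18]. By [4],

$$
\operatorname{dist}(w,V_k)\le Ck^{1-t}\|w\|_{H^t},\qquad w\in H^t\cap V,\quad t\ge2.
$$

On a convex polygon, the Dirichlet eigenfunctions of the Laplacian lie in $H^t$ for some $t>2$, and their span is dense in $H^2\cap H_0^1$ [17]. So the seminorms $k\operatorname{dist}(\cdot,V_k)$ are uniformly bounded on $H^2\cap V$ and tend to zero on a dense subset. Hence $\operatorname{dist}(u,V_k)=o(1/k)$, and Theorem 4.1 applies. ∎

The rate obtained in (iii) need not be summable, so the full strength of Theorem 4.1 is used there.

Next we verify (5.1). The argument is the classical one that stabilizes a pair by taking the multiplier on a coarser mesh [3]. Here the required mesh ratio occurs only in the proof and need not be known to the algorithm.

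COROLLARY 6.2. *Let $\mathcal T_\ell$ be nested, shape-regular, quasi-uniform meshes of size comparable to $2^{-\ell}$. Use velocities of any fixed degree $r\ge1$. On the same mesh, use mean-zero pressures of any fixed degree, either discontinuous, or continuous of degree at least one. If each mesh is used for at most $n$ steps, with $n$ fixed, then Algorithm 5.1 converges for all $f\in V^*$ and $g\in P$.*

*Proof.* Let $q$ be a discrete pressure on $\mathcal T_\ell$. Choose $w\in V$ with $\operatorname{div}w=q$ and $|w|\le C\|q\|$. Let $v$ be the Scott–Zhang interpolant [20] of $w$ on $\mathcal T_{\ell+L}$. Then $|v|\le C|w|$ and

$$
\|w-v\|_{L^2(\Omega)}\le C2^{-\ell-L}|w|,\qquad\sum_{G\in\mathcal T_\ell}\|w-v\|_{L^2(\partial G)}^2\le C2^{-\ell-L}|w|^2.
$$

Integrating by parts on each $G\in\mathcal T_\ell$ and using inverse inequalities for $q$, we get $|b(w-v,q)|\le C2^{-L/2}\|q\|^2$. For a sufficiently large $L$, independent of $\ell$, this gives $b(v,q)\ge\|q\|^2/2$. Thus (5.1) holds with $N=nL$, and Theorem 5.2 applies. ∎

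Finally, we consider the standard example of locking [5]. Its only discrete divergence-free field is zero, and the conditions of Corollary 6.1 turn out to be exact for it.

THEOREM 6.3. *Let $\Omega=(0,1)^2$, $g=0$, and $f\in L^2(\Omega)^2$, and assume that $u\ne0$. Let $V_k$ consist of the piecewise linear fields on nested uniform square grids, each square being cut by its diagonal of slope $-1$. For any $p_0$, Algorithm 2.1 has the following properties.*

(i) *$(u_k,p_k)\to(u,p)$ if and only if $kh_k\to0$.*

(ii) *The velocities converge in the mean if and only if $kh_k^2\to0$.*

(iii) *If $kh_k^2\to\infty$, then $\bar u_k\to0$.*

*Proof.* We first show that

$$
\|\operatorname{div}v\|\ge c\,h_k|v|,\qquad v\in V_k. \tag{6.1}
$$

Let $h$ be the side of the squares. Regard the nodal values of $v=(\varphi,\psi)$, extended by zero, as elements of $\ell^2(\mathbb Z^2)$, and let $X,Y$ be the unit shifts. On the lower and upper triangles of a square, $h\operatorname{div}v$ equals, respectively,

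$$
s=(X-1)\varphi+(Y-1)\psi,\qquad t=Y(X-1)\varphi+X(Y-1)\psi.
$$

Hence $2\|\operatorname{div}v\|^2=\|s\|_{\ell^2}^2+\|t\|_{\ell^2}^2$ and

$$
(X-Y)(X-1)\varphi=Xs-t,\qquad(Y-X)(Y-1)\psi=Ys-t.
$$

A grid function $\chi$ supported in a square of side $O(1/h)$ satisfies the Poincaré inequality $\|\chi\|_{\ell^2}\le Ch^{-1}\|D\chi\|_{\ell^2}$ for each of $D=X-1$, $Y-1$, $X-Y$. The shifts commute. Therefore the norms of

$$
(X-1)\varphi,\qquad(X-Y)\varphi,\qquad(Y-1)\psi,\qquad(X-Y)\psi
$$

are all at most $Ch^{-1}\|\operatorname{div}v\|$. These four differences control $|v|$, which proves (6.1).

Since $u\in H^2$ [18], the conditions in (i) and (ii) are sufficient by Corollary 6.1.

If the iterates converge, Proposition 4.2(i) gives $v_k\in V_k$ with $v_k\to u$ and $k\|\operatorname{div}v_k\|\to0$. Since $u\ne0$, (6.1) forces $kh_k\to0$. If the velocities converge in the mean, Theorem 3.2 gives $v_k\to u$ with $\sqrt k\,\|\operatorname{div}v_k\|\to0$, and (6.1) forces $kh_k^2\to0$.

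For (iii), note that $d_j\le|u|$, so $E_k$ is bounded by (3.1). Thus

$$
\|\operatorname{div}\bar u_k\|=\frac{\|p_k-p_0\|}{\alpha k}=O(k^{-1/2}).
$$

By (6.1), $|\bar u_k|\le C/(\sqrt k\,h_k)\to0$. ∎

For instance, suppose that $n_\ell\ge1$ steps are taken on the grid of side $2^{-\ell}$. Then the algorithm converges exactly when $n_\ell=o(2^\ell)$, and its velocities converge in the mean exactly when $n_\ell=o(4^\ell)$.

## 7. Conclusion

On prescribed nested spaces, the multilevel Uzawa algorithm is governed by the augmented Lagrangian norm whose parameter is $\alpha$ times the number of steps. For $g=0$, approximability in this norm characterizes convergence of the velocity in the mean. On spaces with dense union, the rate $o(k^{-1/2})$ in the same norm gives convergence of the iterates. For the projected algorithm on dense sequences, the exact substitute for the LBB condition is the delayed condition (5.1).

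The necessity of (5.1) was proved by varying $g$. We have not characterized the sequences of spaces on which the pressure converges for every $f$ when $g=0$ is fixed. We have also not treated inexact solves on the individual levels.

## References

[1] H. Ando, Y. Miyamoto, and N. Ozawa, *Proof of the Paszkiewicz's conjecture about a product of positive contractions*, arXiv:2405.10770, 2024.

[2] K. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-linear Programming*, Stanford University Press, Stanford, CA, 1958.

[3] I. Babuška, *The finite element method with Lagrangian multipliers*, Numer. Math., 20 (1973), pp. 179–192.

[4] I. Babuška and M. Suri, *The optimal convergence rate of the p-version of the finite element method*, SIAM J. Numer. Anal., 24 (1987), pp. 750–776.

[5] I. Babuška and M. Suri, *Locking effects in the finite element approximation of elasticity problems*, Numer. Math., 62 (1992), pp. 439–463.

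[6] C. Bacuta, *A unified approach for Uzawa algorithms*, SIAM J. Numer. Anal., 44 (2006), pp. 2633–2649.

[7] C. Bacuta, *Schur complements on Hilbert spaces and saddle point systems*, J. Comput. Appl. Math., 225 (2009), pp. 581–593.

[8] C. Bacuta, *Cascadic multilevel algorithms for symmetric saddle point systems*, arXiv:1305.2449, 2013.

[9] C. Bacuta and P. Monk, *Multilevel discretization of symmetric saddle point systems without the discrete LBB condition*, Appl. Numer. Math., 62 (2012), pp. 667–681.

[10] E. Bänsch, P. Morin, and R. H. Nochetto, *An adaptive Uzawa FEM for the Stokes problem: Convergence without the inf-sup condition*, SIAM J. Numer. Anal., 40 (2002), pp. 1207–1229.

[11] D. Braess and W. Dahmen, *A cascadic multigrid algorithm for the Stokes equations*, Numer. Math., 82 (1999), pp. 179–191.

[12] S. Dahlke, W. Dahmen, and K. Urban, *Adaptive wavelet methods for saddle point problems–optimal convergence rates*, SIAM J. Numer. Anal., 40 (2002), pp. 1230–1262.

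[13] G. Di Fratta, T. Führer, G. Gantner, and D. Praetorius, *Adaptive Uzawa algorithm for the Stokes equation*, arXiv:1812.11798, 2019.

[14] H. W. Engl, M. Hanke, and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, Dordrecht, 1996.

[15] M. Fortin and R. Glowinski, *Augmented Lagrangian Methods*, North-Holland, Amsterdam, 1983.

[16] V. Girault and P.-A. Raviart, *Finite Element Methods for Navier–Stokes Equations*, Springer-Verlag, Berlin, 1986.

[17] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[18] R. B. Kellogg and J. E. Osborn, *A regularity result for the Stokes problem in a convex polygon*, J. Funct. Anal., 21 (1976), pp. 397–431.

[19] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., 14 (1976), pp. 877–898.

[20] L. R. Scott and S. Zhang, *Finite element interpolation of nonsmooth functions satisfying boundary conditions*, Math. Comp., 54 (1990), pp. 483–493.

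[21] J. Xu, *Iterative methods by space decomposition and subspace correction*, SIAM Rev., 34 (1992), pp. 581–613.
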